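# Variance Reduction Beyond Baselines: A Threshold at Twice the Number of Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

A baseline may be subtracted from a policy gradient estimate because its mean is zero in every environment. We ask how much more variance can be removed if the environment is known to have at most $n$ hidden states, so that a control variate needs mean zero only in such environments. For almost every POMDP the answer changes abruptly when $n$ reaches twice the true number of states. Consider the GPOMDP estimate with discount factor $\beta$ on a path of length $T$. If $n\ge 2|\mathcal S|$, every control variate leaves variance of order $\min\{T,(1-\beta)^{-1}\}/T$, and the average reward baseline is optimal up to a constant factor. If $n<2|\mathcal S|$, an explicit control variate gives variance $O(1/T)$ uniformly in $\beta\in[0,1]$. Given a short burn-in, it uses no information about the environment other than $n$. In particular, one path supports an exactly unbiased estimate of the undiscounted gradient with vanishing variance if and only if $n<2|\mathcal S|$. The construction rests on a pigeonhole identity for $n\times n$ matrices.

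## 1 Introduction, Background, and Preliminary Results

The GPOMDP algorithm [2] estimates the gradient of the average reward of a partially observable Markov decision process (POMDP) from one sample path. Its bias is small only when the discount factor $\beta$ is near one, and its variance is then large. Greensmith, Bartlett and Baxter [8] treat this as a problem of additive control variates: subtract a function whose integral is known. They optimize over two classes. Baselines never change the mean of the estimate. Approximate value functions need access to the state, and they usually do change the mean.

Which integrals are known depends on what is known about the environment. We suppose that the learner knows only an upper bound $n$ on the number of states, and we allow every function of the path whose mean is zero in all POMDPs of that size. How good must the bound be before these control variates do essentially better than a baseline?

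It must be correct to within a factor strictly less than two. Section 2 shows that when $n\ge2|\mathcal S|$, no control variate improves on the order of variance given by the average reward baseline. Sections 3 and 4 show that when $n<2|\mathcal S|$, the growth of the variance with $\beta$ can be removed entirely, without changing the mean. Section 5 combines these results and gives a two-state example.

Earlier control variates for this problem include the average reward baseline [17], the optimal baselines of [8], and the trajectory-wise and doubly robust estimates [4, 9]. All have mean zero for every $n$, so our lower bound applies to them. Huang and Jiang [9] show that the doubly robust estimate attains the Cramér–Rao bound on tree-structured problems, where each history is a separate state. Our lower bound needs only one extra hidden bit. Other methods use observed Markov states [12] or a recognizable recurrent state [7], or accept bias from discounting or truncation [2, 11]. Our estimate needs none of these.

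It is known that hidden state models of bounded size satisfy algebraic relations [3]. Navascués and Vértesi [14] derive such relations for matrix product states from polynomial identities like that of Amitsur and Levitzki [1]. The objects closest to ours are the tensor identities of Huber and Procesi [10] and the swap polynomials of Trillo, Dive and Navascués [16]. A swap polynomial for dimension $n$ vanishes in every smaller dimension. We need a substitute that remains effective in all dimensions above $n/2$.

### Controlled POMDPs and Their Rank

Fix finite observation and control spaces $\mathcal Y$ and $\mathcal U$, and a reactive policy $\mu_u(y)>0$, differentiable in a parameter $\theta\in\mathbb R^K$. The learner sees its rewards, so we count them as part of the observation. Thus the reward is a fixed function $r:\mathcal Y\to[-\mathbf R,\mathbf R]$.

A POMDP consists of a finite state space $\mathcal S$, transition matrices $P(u)=(p_{ij}(u))$, and observation probabilities $\nu_y(i)$. It generates $Y_t\sim\nu(X_t)$, then $U_t\sim\mu(Y_t)$, then $X_{t+1}$ from row $X_t$ of $P(U_t)$. We call $W_t=(Y_t,U_t)$ a *letter*, and define
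$$M_{(y,u)}=\mu_u(y)\,\mathrm{diag}(\nu_y)\,P(u),\qquad P=\sum_{y,u}M_{(y,u)} .$$
For a word $w$, let $M_w$ be the product of the matrices of its letters. Starting from state $i$, the word has probability $(M_w\mathbf 1)_i$.

**Assumption 1** *The true POMDP $D$ has an irreducible, aperiodic matrix $P$, and is started from its stationary distribution $\pi$.*

Unless stated otherwise, expectations refer to $D$. Its average reward is $\eta$. The constants $C,c>0$ and $\rho<1$ may depend on $D$, $n$, $\mu$ and $r$, but not on the discount factor or on any length.

The *rank* $d$ of $D$ is the rank of the matrix $(\pi^\top M_wM_{w'}\mathbf 1)_{w,w'}$, indexed by all words (compare [15]). Clearly $d\le|\mathcal S|$.

**Lemma 1** *If $n\ge|\mathcal S|$, the submatrix indexed by words of length $n$ has rank $d$. If some $P(u)$ is invertible and the distributions $\nu(i)$ are distinct, then $d=|\mathcal S|$.*

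*Proof.* The spaces $V_\ell=\mathrm{span}\{M_w\mathbf 1:|w|=\ell\}$ increase with $\ell$, since $P\mathbf 1=\mathbf 1$. They satisfy $V_{\ell+1}=\sum_{y,u}M_{(y,u)}V_\ell$, so they are constant for $\ell\ge|\mathcal S|$. The same holds for the vectors $\pi^\top M_w$, which proves the first claim.

The algebra generated by the letter matrices contains $P(u)=\sum_yM_{(y,u)}/\mu_u(y)$, and so contains its inverse if there is one. It then contains every $\mathrm{diag}(\nu_y)$. These separate states, so the algebra contains all diagonal matrices. By irreducibility it contains all matrices. Both families of vectors therefore span $\mathbb R^{\mathcal S}$. ∎

### GPOMDP and Free Control Variates

Write $\psi_t=\nabla\mu_{U_t}(Y_t)/\mu_{U_t}(Y_t)$ and $r_t=r(Y_t)$. For $\beta\in[0,1]$ and $T\ge2$, the GPOMDP estimate is
$$\Delta_T=\frac1T\sum_{0\le k<t<T}\beta^{t-k-1}\psi_kr_t . \tag{1}$$
For $\beta<1$ its mean tends to the gradient approximation $\nabla_\beta\eta$ of [2]. For $\beta=1$ its mean is exactly the gradient of the expected average reward over $T$ steps, with the law of $X_0$ held fixed.

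We allow a burn-in of $B$ observed steps, where $0\le B\le T$, so the data are $W_{-B},\dots,W_{T-1}$. A function $\varphi$ of the data is **$n$-free** if its mean is zero in every POMDP with at most $n$ states, from every initial state. The estimates $\Delta_T-\varphi$ are precisely those that have the same mean as (1) in all such POMDPs. We may take these POMDPs to have exactly $n$ states, by adding unreachable ones.

For a vector, a square means the squared Euclidean norm, and the variance is summed over coordinates. The proofs work one coordinate at a time, so they take $K=1$.

Define
$$H=\min\Big\{T,\frac1{1-\beta}\Big\},\qquad N_T=\sum_{0\le k<t<T}\beta^{2(t-k-1)} .$$
For $t\ge1$ the inner sum $\sum_{k<t}\beta^{2k}$ is of order $\min\{t,(1-\beta)^{-1}\}$, and its ratio to $t$ is nonincreasing. Hence
$$cTH\le N_T\le TH,\qquad \frac{N_{T+B}}{N_T}\le\frac{(T+B)(T+B-1)}{T(T-1)} . \tag{2}$$

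### Dependent Samples

We need two consequences of geometric mixing. The first is a variant of [8, Theorem 1]. For functions $\phi,\chi$ of $(X_t,W_t,X_{t+1})$, put
$$S_B(\phi,\chi)=\sum_{-B\le k<t<T}\beta^{t-k-1}\phi_k\chi_t .$$

**Lemma 2** *(a) If $f_t=f(X_t,W_t,\dots,W_{t+m-1},X_{t+m})$ with $m\ge1$, and $|a_t|\le1$, then*
$$\mathrm{Var}\Big(\sum_{t=0}^{T-1}a_tf_t\Big)\le CmT\,\mathbb Ef^2 .$$

*(b) If $\phi,\phi',\chi,\chi'$ are bounded by a constant and have mean zero given $X_t$, then for $0\le B'\le B\le T$,*
$$\mathbb E\big[S_B(\phi,\chi)\,S_{B'}(\phi',\chi')\big]=\mathbb E[\phi\phi']\,\mathbb E[\chi\chi']\,N_{T+B'}+O(TH^{3/4}).$$

*Proof.* (a) We always have $|\mathrm{Cov}(f_0,f_t)|\le\mathbb Ef^2$. For $t\ge m$, conditioning on $X_m$ and $X_t$ improves this to $C\rho^{t-m}\mathbb Ef^2$.

(b) Let $Z_t=\sum_{-B\le k<t}\beta^{t-k-1}\phi_k$, and define $Z'_t$ likewise from $\phi'$ and $B'$. Empty sums are zero. Martingale differences at distinct times are orthogonal, so the left side is $\sum_t\mathbb E[Z_tZ'_t\,q(X_t)]$, where $q(i)=\mathbb E[\chi_t\chi'_t\mid X_t=i]$. Replacing $q$ by its mean gives the main term.

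To bound the error, let $g=\lceil H^{1/4}\rceil$. We have $Z_t=\beta^gZ_{t-g}+O(g)$ and $\mathbb EZ_t^2\le CH$, and the same holds for $Z'$. Since $Z_{t-g}Z'_{t-g}$ is determined by the history up to $X_{t-g}$,
$$|\mathrm{Cov}(Z_tZ'_t,\,q(X_t))|\le C\big(H\rho^g+g\sqrt H+g^2\big)=O(H^{3/4}).\qquad∎$$

## 2 Loose State Bounds: Baselines

Let $\bar r(i)=\sum_y\nu_y(i)r(y)$. The centered value function $\bar J_\beta=\sum_{t\ge0}\beta^tP^t(\bar r-\eta\mathbf 1)$ is continuous in $\beta\in[0,1]$. The temporal difference
$$\delta_t=r_t-\eta+\beta\bar J_\beta(X_{t+1})-\bar J_\beta(X_t)$$
has mean zero given $X_t$. It is the sum of three successive martingale increments, due to the observation, the control and the transition:
$$\begin{aligned}
\xi^{\rm o}(X_t,Y_t)&=\mathbb E[\delta_t\mid X_t,Y_t],\\
\zeta_t&=\mathbb E[\delta_t\mid X_t,Y_t,U_t]-\mathbb E[\delta_t\mid X_t,Y_t],\\
\xi^{\rm p}(X_t,U_t,X_{t+1})&=\beta\bar J_\beta(X_{t+1})-\beta\,(P(U_t)\bar J_\beta)(X_t).
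\end{aligned}$$
Let $\xi=\xi^{\rm o}+\xi^{\rm p}$ be the part due to the environment, and let $\bar\psi(X_t,U_t)=\mathbb E[\psi_t\mid X_t,U_t]$. Define
$$\Gamma=\mathbb E\bar\psi^2\cdot\mathbb E\xi^2\quad\text{evaluated at }\beta=1 .$$
The following theorem shows that $\Gamma$ measures variance that no $2|\mathcal S|$-free control variate can remove.

**Theorem 3** *Let $D$ satisfy Assumption 1 and let $n\ge2|\mathcal S|$. As $H\to\infty$, uniformly over $B\le T$ and over all $n$-free $\varphi$,*
$$\mathrm{Var}(\Delta_T-\varphi)\ge(\Gamma-o(1))\frac{N_T}{(T+B)^2}.$$
*Replacing $r$ by $r-\eta$ in (1) gives variance at most $CH/T$. If $Y_t=X_t$ in $D$, there is a control variate, $n$-free for all $n$, that gives variance $(\Gamma+o(1))N_T/T^2$.*

*Proof.* Let $z_t=\sum_{0\le k<t}\beta^{t-k-1}\psi_k$, so that $z_{t+1}=\beta z_t+\psi_t$. Summation by parts gives
$$T\Delta_T=\eta\sum_{t=0}^{T-1}z_t+S_0(\psi,\delta)+\Big[\sum_{t=0}^{T-1}\psi_t\bar J_\beta(X_{t+1})-z_T\bar J_\beta(X_T)\Big]. \tag{3}$$
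The first term is $n$-free for every $n$. The bracket has variance $O(T)$, by Lemma 2(a) and the bound $\mathbb Ez_T^2\le CT$. The second claim now follows from Lemma 2(b).

If $Y_t=X_t$, then $\bar\psi=\psi$, and $\zeta$ is a function of the letter with $\sum_u\mu_u(y)\zeta(y,u)=0$. So $S_0(\psi,\zeta)$ is $n$-free for every $n$. It is a trajectory-wise control variate in the sense of [4]. Subtracting it from $S_0(\psi,\delta)$ leaves $S_0(\psi,\xi)$, and Lemma 2(b) gives the third claim.

For the lower bound we add a hidden bit and use the Cramér–Rao argument. Fix $\gamma\in[0,1)$ and $\epsilon_0>0$ with $\gamma+\epsilon_0\max|\bar\psi|\le1$. For small $|\epsilon|$, define a POMDP on $\mathcal S\times\{\pm1\}$ as follows. In state $(i,h)$ it emits $y$ with probability
$$\nu_y(i)\big(1+\epsilon h\,\xi^{\rm o}(i,y)\big),$$
and under control $u$ it moves to $(j,h')$ with probability
$$p_{ij}(u)\big(1+\epsilon h\,\xi^{\rm p}(i,u,j)\big)\cdot\frac{1+h'(\gamma h+\epsilon_0\bar\psi(i,u))}2 .$$
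These are probability distributions because $\xi^{\rm o}$ and $\xi^{\rm p}$ are centered. Start with $X_{-B}\sim\pi$ and an independent uniform bit $h_{-B}$.

At $\epsilon=0$ the process $(X_t,W_t)$ has its law under $D$. Given that whole process, $h_t$ has conditional mean $\epsilon_0\sum_{-B\le k<t}\gamma^{t-k-1}\bar\psi_k$. An $n$-free $\varphi$ has mean zero for every small $\epsilon$. Differentiating at $\epsilon=0$ gives
$$0=\mathbb E\Big[\varphi\sum_{t=-B}^{T-1}h_t\xi_t\Big]=\epsilon_0\,\mathbb E\Big[\varphi\sum_{-B\le k<t<T}\gamma^{t-k-1}\bar\psi_k\xi_t\Big].$$
The last expectation is a polynomial in $\gamma$, so it vanishes at $\gamma=\beta$ even if $\beta=1$. Thus every $n$-free function is orthogonal to the mean-zero variable $S=S_B(\bar\psi,\xi)$.

We may assume $\Gamma>0$. We have $\mathbb E[\bar\psi\psi]=\mathbb E\bar\psi^2$ and $\mathbb E[\xi\delta]=\mathbb E\xi^2$, and $H\to\infty$ forces $\beta\to1$. By (3), the Cauchy–Schwarz inequality and Lemma 2(b),
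$$T\sqrt{\mathrm{Var}(\Delta_T-\varphi)}\ge\frac{\mathbb E[S\,S_0(\psi,\delta)]}{\sqrt{\mathbb ES^2}}-C\sqrt T=\frac{(\Gamma+o(1))N_T}{\sqrt{(\Gamma+o(1))N_{T+B}}}-C\sqrt T .$$
The result follows from (2). ∎

The control variate in this theorem may be chosen with full knowledge of $D$. The obstruction is that it must also have mean zero when there are two copies of $D$, linked by a bit with a long memory.

## 3 Close State Bounds: Exchange Identities

A score $\psi_k$ multiplied by an *earlier* reward has mean zero. We would therefore like to exchange each score with the later rewards that it multiplies. In an observed Markov chain, blocks with matching endpoints can be exchanged without changing the probability of the path [5]. This section constructs a replacement for that operation when the states are hidden.

### Statistics as Polynomials

Let $\mathcal F$ be the algebra of real polynomials in the letters, regarded as noncommuting variables. We identify a function $f$ of $m$ consecutive letters with the homogeneous polynomial $\sum_{|w|=m}f(w)\,w$. The product $ff'$ evaluates $f$ on one block of the path and $f'$ on the block immediately after it. The sum $s$ of all letters is the constant function $1$, so a factor $s^j$ skips $j$ steps.

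Substituting matrices $M$ for the letters gives a matrix $f(M)$. For a POMDP, the mean of $f$ from state $i$ is $(f(M)\mathbf 1)_i$. Under the true POMDP, define
$$\|f\|=\max_i(\mathbb E_if^2)^{1/2},$$
where $\mathbb E_i$ denotes expectation starting from state $i$.

An element of $\mathcal F\otimes\mathcal F$ of bidegree $(m,m')$ is a function of two words, of lengths $m$ and $m'$. Its norm is defined in the same way, using two independent paths and maximizing over both initial states. For a general element, add the norms of its components of each bidegree. By the Markov property these norms are submultiplicative. The element $Q=s\otimes s$ has norm one.

Let $\mathrm{cat}$ be the linear map $f\otimes f'\mapsto ff'$. If $\sigma$ is homogeneous in total degree, then $\mathrm{cat}(\sigma)$ is homogeneous of that degree. Since $\Pr_i(ww')\le\Pr_i(w)\sum_{i'}\Pr_{i'}(w')$,
$$\|\mathrm{cat}(\sigma)\|\le\sqrt{|\mathcal S|}\,\|\sigma\| . \tag{4}$$

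Call $\sigma\in\mathcal F\otimes\mathcal F$ *symmetric* if it is unchanged when the two factors are exchanged. For $n\times n$ matrices $M$, the operator $\sigma(M)$ then commutes with the flip $\Phi:v\otimes v'\mapsto v'\otimes v$. It therefore preserves the antisymmetric subspace $\Lambda^2$ of $\mathbb C^n\otimes\mathbb C^n$.

Let $\mathcal Z_n$ be the set of symmetric $\sigma$ for which $\sigma(M)$ vanishes on $\Lambda^2$ for all $n\times n$ matrices $M$. This is a two-sided ideal in the algebra of symmetric elements. Its members satisfy $\sigma(M)\Phi=\Phi\sigma(M)=\sigma(M)$. Conjugation by $\Phi$ exchanges tensor factors, so for $\sigma\in\mathcal Z_n$ and all $f,f'\in\mathcal F$,
$$\big(\sigma\,(f\otimes f'-f'\otimes f)\,\sigma\big)(M)=0 . \tag{5}$$

### A Pigeonhole Identity

Let $p=\lfloor n/2\rfloor+1$, so that $2p>n$. Using multi-indices $\alpha,\alpha'\in\mathbb N^p$, write
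$$G(\lambda,\lambda')=\prod_{1\le a<b\le p}(\lambda_a-\lambda_b)(\lambda_a-\lambda'_b)(\lambda'_a-\lambda_b)(\lambda'_a-\lambda'_b)=\sum_{\alpha,\alpha'}G_{\alpha\alpha'}\lambda^\alpha\lambda'^{\alpha'} .$$
The next lemma turns $G$ into a member of $\mathcal Z_n$. Converting a polynomial in eigenvalues into a matrix polynomial in this way is Formanek's device [6].

**Lemma 4** *For any $x,e_0,\dots,e_p\in\mathcal F$, let $f_\alpha=e_0x^{\alpha_1}e_1\cdots x^{\alpha_p}e_p$. Then $\sum G_{\alpha\alpha'}f_\alpha\otimes f_{\alpha'}\in\mathcal Z_n$.*

*Proof.* The polynomial $G$ is unchanged when any one $\lambda_a$ is exchanged with $\lambda'_a$. In particular the sum is symmetric.

Substitute $n\times n$ matrices $X,E_0,\dots,E_p$ for $x,e_0,\dots,e_p$. By continuity we may assume that $X$ has a complex eigenbasis $v_1,\dots,v_n$, with eigenvalues $\chi_1,\dots,\chi_n$. For $i\le j$, let $\Pi_{ij}$ be the coordinate projection onto the span of $v_i\otimes v_j$ and $v_j\otimes v_i$. By the invariance of $G$, the resulting operator is
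$$\sum_{i_1\le j_1,\ \dots,\ i_p\le j_p}G\big((\chi_{i_a})_a,(\chi_{j_a})_a\big)\;E_0^{\otimes2}\,\Pi_{i_1j_1}E_1^{\otimes2}\cdots\Pi_{i_pj_p}E_p^{\otimes2}.$$
Every factor preserves $\Lambda^2$, and $\Pi_{ii}$ annihilates it. So a term with some $i_a=j_a$ vanishes on $\Lambda^2$. Every other term involves $p$ two-element subsets of $\{1,\dots,n\}$. Since $2p>n$, two of them intersect, and then the coefficient $G$ is zero. ∎

Informally, $G$ forces two paths to meet, after which they cancel as in the Karlin–McGregor formula [13]. The next lemma shows that when the true rank is at least $p$, members of $\mathcal Z_n$ can approximate the constant function $1$.

**Lemma 5** *There are $\sigma_j\in\mathcal Z_n$, $j\ge0$, homogeneous of total degree $2j$ and depending only on $n$, $\mathcal Y$ and $\mathcal U$, with the following property. For every $D$ that satisfies Assumption 1 and has $|\mathcal S|\le n<2d$,*
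$$\|Q^j-\sigma_j\|\le C\exp(-cj^{1/3}).$$

*Proof.* **Choice of polynomials.** Fix an integer $g\ge1$. Take any list $w_1,\dots,w_p,w'_1,\dots,w'_p$ of words of length $n$, and set
$$l_a=\pi^\top M_{w_a},\qquad \vartheta=\det\big(l_aM_{w'_b}\mathbf 1\big)_{a,b\le p}.$$
If two of the $w'_b$ coincide, then $\vartheta=0$. Otherwise each row is nonnegative with sum at most one. In either case $|\vartheta|\le1$. Since $p\le d$, Lemma 1 shows that $\vartheta\ne0$ for some list. Hence the average $\bar\vartheta$ of $\vartheta^{2p^2}$ over all lists lies in $(0,1]$.

Summing over permutations $\tau$ of $\{1,\dots,p\}$, and ordering the product by $b$, define
$$q_a=\sum_\tau\mathrm{sgn}(\tau)\,w'_{\tau(a)}s^g\prod_{b\ne a}\big(w_bw'_{\tau(b)}s^g\big).$$
With $\omega_a=(10p^2)^{-a}$, apply Lemma 4 to the homogeneous polynomials
$$x=\sum_a\omega_aq_aw_a,\qquad e_0=s^gw_1,\qquad e_a=q_aw_{a+1}\ \ (1\le a<p),\qquad e_p=q_p .$$
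We use only the finitely many multi-indices that occur in $G$. The corresponding functions $f_\alpha$ are bounded independently of $g$. Their degrees are $O(g)$ and are affine in $|\alpha|$.

**Their means.** At the true matrices, $P^g\to\mathbf 1\pi^\top$ as $g\to\infty$. Therefore $q_a(M)\to v_a\pi^\top$, where
$$v_a=\sum_\tau\mathrm{sgn}(\tau)\,M_{w'_{\tau(a)}}\mathbf 1\prod_{b\ne a}l_bM_{w'_{\tau(b)}}\mathbf 1 .$$
The number $l_bv_a$ is the determinant defining $\vartheta$, with row $a$ replaced by row $b$. It equals $\vartheta$ if $b=a$, and zero otherwise. In the limit, then, $l_a\,x(M)=\omega_a\vartheta\,l_a$. Multiplying out from the left gives
$$f_\alpha(M)\mathbf 1\to\omega^\alpha\vartheta^{|\alpha|+p}\,\mathbf 1 .$$

Let $F_{\alpha\alpha'}$ be the average of $f_\alpha\otimes f_{\alpha'}$ over all lists. Every monomial of $G$ has $|\alpha|+|\alpha'|=2p(p-1)$. So all the $F_{\alpha\alpha'}$ have the same total degree, say $2m$, with $m=O(g)$. From any pair of initial states, the mean of $F_{\alpha\alpha'}$ tends to $\bar\vartheta\,\omega^{\alpha+\alpha'}$.

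**Averaging.** Put
$$\bar F_{\alpha\alpha'}=\frac1g\sum_{k=0}^{g-1}Q^{2mk}\,F_{\alpha\alpha'}\,Q^{2m(g-1-k)} .$$
The summands are bounded functions of disjoint time blocks of the two paths. Their deviations from their conditional means, given the history at the start of the block, are martingale differences. Hence, as $g\to\infty$, $\bar F_{\alpha\alpha'}$ is within $o(1)$ in norm of the constant function $\bar\vartheta\,\omega^{\alpha+\alpha'}$ of the same bidegree.

Choosing the first term of each factor of $G$ gives the monomial with $\alpha=\alpha'=\alpha^*$, where $\alpha^*_a=2(p-a)$. Its coefficient is one, and $\bar F_{\alpha^*\alpha^*}$ has bidegree $(m',m')$ with $m'=m(2g-1)$. This monomial dominates the others:
$$\sum|G_{\alpha\alpha'}|\,\omega^{\alpha+\alpha'}\le\prod_{a<b}(\omega_a+\omega_b)^4\le\omega^{2\alpha^*}\Big(1+\frac1{10p^2}\Big)^{2p^2}\le\frac54\,\omega^{2\alpha^*}.$$
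Define
$$\kappa_g=Q^{m'}-\omega^{-2\alpha^*}\sum G_{\alpha\alpha'}\bar F_{\alpha\alpha'} .$$
Combine the dominant term with $Q^{m'}$ and bound the rest separately. For all large $g$ this gives
$$\|\kappa_g\|\le(1-\bar\vartheta)+\bar\vartheta/4+o(1)\le1-\bar\vartheta/2 .$$
By Lemma 4 and the ideal property, $\kappa_g$ is symmetric and congruent to $Q^{m'}$ modulo $\mathcal Z_n$.

**Iteration.** Given $j$, take the largest $g$ with $m'g\le j$, and set
$$\sigma_j=Q^j-\kappa_g^{\,g}\,Q^{j-m'g}.$$
Set $\sigma_j=0$ if there is no such $g$. Then $\sigma_j\in\mathcal Z_n$. Since $m'g=O(g^3)$, for large $j$ we have $g\ge cj^{1/3}$ and $\|Q^j-\sigma_j\|\le(1-\bar\vartheta/2)^g$. The finitely many remaining $j$ are absorbed into $C$. The definition of $\sigma_j$ does not involve $D$. ∎

### Exchanging a Score with a Reward

For homogeneous $f,f'\in\mathcal F$, let $\Theta=f\otimes f'-f'\otimes f$ and define
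$$R_j(f,f')=\mathrm{cat}\big(Q^j\Theta Q^j-\sigma_j\Theta\sigma_j\big). \tag{6}$$
This is a function of the same number of letters as $s^jfs^{2j}f's^j$. The following theorem shows that it has the same mean and is much smaller.

**Theorem 6** *Suppose that $f$ has mean zero in every POMDP, from every state. Then $R_j(f,f')$ and $s^jfs^{2j}f's^j$ have equal means in every POMDP with at most $n$ states, from every state. If $D$ satisfies Assumption 1 and $|\mathcal S|\le n<2d$, then*
$$\|R_j(f,f')\|\le C\exp(-cj^{1/3})\,\|f\|\,\|f'\| .$$

*Proof.* Apply matrix multiplication, as a linear map on the tensor product, to (5). This shows that $\mathrm{cat}(\sigma_j\Theta\sigma_j)$ vanishes on all $n\times n$ matrices. Also
$$\mathrm{cat}(Q^j\Theta Q^j)=s^jfs^{2j}f's^j-s^jf's^{2j}fs^j .$$
The last term has mean zero in every POMDP, since $f(M)P^j\mathbf 1=f(M)\mathbf 1=0$. This proves the first claim.

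For the second, let $\varepsilon_j=\|Q^j-\sigma_j\|$. The argument of $\mathrm{cat}$ in (6) has norm at most $\varepsilon_j(2+\varepsilon_j)\|\Theta\|$, and $\|\Theta\|\le2\|f\|\|f'\|$. Now use (4) and Lemma 5. ∎

## 4 Algorithm

Theorem 6 needs $j$ unused steps before the score, $2j$ between the score and the reward, and $j$ after the reward. Accordingly, give each pair $0\le k<t<T$ in (1) the *margin*
$$j(k,t)=\min\Big\{k+B,\ \ T-1-t,\ \ \Big\lfloor\frac{t-k-1}2\Big\rfloor\Big\}.$$
Call the pair *left*, *right* or *interior* according to the first of these three entries that attains the minimum. Group the pairs into batches as follows.

- The left pairs with a given $k$ form one batch, with $j=k+B$. Take $f=\psi_k$ and $f'=\sum_t\beta^{t-k-1}r_t$, summed over $k+2j+1\le t\le T-1-j$.
- The right pairs with a given $t$ form one batch, with $j=T-1-t$. Take $f=\sum_k\beta^{t-k-1}\psi_k$, summed over $\max\{0,j-B+1\}\le k\le t-2j-1$, and $f'=r_t$.
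- Each interior pair is its own batch, with $j=\lfloor(t-k-1)/2\rfloor$. Take $f=\beta^{t-k-1}\psi_k$, followed by one factor $s$ if $t-k$ is even, and $f'=r_t$.

In each case $f$ has mean zero in every POMDP. The batch's contribution to $T\Delta_T$ is $s^jfs^{2j}f's^j$, evaluated on a stretch of the path contained in $[-B,T-1]$.

**Exchange Algorithm:**

> **Given:** a bound $n$, a discount factor $\beta$, a constant reward baseline $A\in[-\mathbf R,\mathbf R]$, and a path $W_{-B},\dots,W_{T-1}$.
> replace $r$ by $r-A$, and set $\hat\Delta_T=0$
> **for all** nonempty batches $(j,f,f')$ **do**
> &emsp; add $\frac1TR_j(f,f')$, evaluated on the batch's stretch, to $\hat\Delta_T$
> **end for**

**Theorem 7** *The control variate $\Delta_T-\hat\Delta_T$ is $n$-free. If $D$ satisfies Assumption 1 and $|\mathcal S|\le n<2d$, then for all $\beta\in[0,1]$, $T\ge2$ and $0\le B\le T$,*
$$\mathrm{Var}(\hat\Delta_T)\le\frac CT+C(\eta-A)^2\exp(-cB^{1/3}).$$

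*Proof.* Subtracting $A$ from the rewards does not change the mean of (1) in any POMDP. By Theorem 6 and the Markov property, replacing a batch does not change it in any POMDP with at most $n$ states. So the control variate is $n$-free.

We bound the standard deviation of $T\hat\Delta_T$ by adding the contributions of the three types of batch.

There is at most one left batch for each $j\ge B$. For such a batch $\|f\|\le C$. Lemma 2(a) and $\min_i\pi_i>0$ give $\|f'\|\le C\sqrt T+|\eta-A|T$. By Theorem 6 the left batches contribute at most
$$C\big(\sqrt T+|\eta-A|T\big)\sum_{j\ge B}\exp(-cj^{1/3}).$$

There is at most one right batch for each $j\ge0$. Here $f$ is a sum of at most $T$ bounded martingale differences, so $\|f\|\le C\sqrt T$, and $\|f'\|\le C$. The right batches contribute at most $C\sqrt T$.

The interior batches with a given lag $\ell=t-k$ are translates of one function of $O(\ell)$ letters, whose norm is at most $C\exp(-c\ell^{1/3})$. By Lemma 2(a) they contribute at most $C\sqrt{\ell T}\exp(-c\ell^{1/3})$. The sum over $\ell$ is at most $C\sqrt T$.

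Add the three bounds, divide by $T$, and square. ∎

The variance is $O(1/T)$ if $A=\eta$, even with no burn-in. It is also $O(1/T)$ if $A=0$ and $B\ge\ln^4T$. In that case the algorithm needs neither a model nor a mixing time, and the same estimate serves every $D$ with $|\mathcal S|\le n<2d$.

## 5 The Threshold and an Example

Let $V_n(\beta,T)$ be the infimum of $\mathrm{Var}(\Delta_T-\varphi)$ over $n$-free $\varphi$, for any chosen burn-in $0\le B\le T$.

**Corollary 8** *Let $D$ satisfy Assumption 1, with $d=|\mathcal S|$ and $\Gamma>0$. If $|\mathcal S|\le n<2|\mathcal S|$, then*
$$V_n(\beta,T)\le C/T\qquad\text{for all }\beta\in[0,1]\text{ and }T\ge2 .$$
*If $n\ge2|\mathcal S|$, then for all sufficiently large $H$,*
$$cH/T\le V_n(\beta,T)\le CH/T .$$
*If $r$ is not constant and $\nabla\mu$ is not identically zero, the hypotheses hold for Lebesgue-almost every POMDP on $\mathcal S$.*

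*Proof.* The bounds follow from Theorem 7 with $A=\eta$, Theorem 3, and (2).

Almost every POMDP has positive probabilities, invertible matrices $P(u)$, and distinct distributions $\nu(i)$. So $d=|\mathcal S|$ by Lemma 1. Next, $\mathbb E\bar\psi^2>0$ unless $\sum_y\nu_y(i)\nabla\mu_u(y)=0$ for all $i$ and $u$, which holds only on a null set. Finally, $\mathbb E\xi^2$ at $\beta=1$ is a rational function of the positive parameters. It is nonzero when all rows of all the $P(u)$ are equal, since then $\xi^{\rm o}(i,y)=r(y)-\bar r(i)$. It is therefore nonzero almost everywhere. ∎

For an example, let $\mathcal S=\mathcal Y=\mathcal U=\{\pm1\}$, with $Y_t=X_t$ and $r(y)=y$. Take the policy $\mu_u=(1+u\theta)/2$ at $\theta=0$, and let $p_{ij}(u)=(1+uj/2)/2$.

The two-letter word $(y,u)(y',u')$ has probability $(1+uy'/2)/16$, so $d=2$. Also $\eta=0$ and $\psi_t=U_t$. At $\beta=1$ we have $\xi_t=X_{t+1}-U_t/2$, so $\Gamma=3/4$, and $N_T=T(T-1)/2$. With no burn-in, Theorems 3 and 7 give
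$$V_n(1,T)=O(1/T)\quad\text{for }n=2,3,\qquad\qquad V_n(1,T)\to\frac38\quad\text{for every }n\ge4 .$$
Knowing that this system has at most three states permits an exactly unbiased gradient estimate with vanishing variance. Knowing that it has at most four gives the same limiting variance as having no bound at all.

The constants in Theorem 7 are very large, and we do not claim that the algorithm is practical as it stands. The results also leave open the exceptional POMDPs with $2d\le n<2|\mathcal S|$, and the lower bound says nothing when $\Gamma=0$.
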